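\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Goodness-of-fit tests for independent additive weighted bias distributions with unknown bias law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner and Swan found the limit null distribution of their Stein-type statistic when the bias law depends smoothly on finitely many parameters. We let the bias law range over an arbitrary class. For convex classes the limit is the squared distance from a Gaussian element to a cone. For the class of all infinitely divisible laws on the half-line this limit is often zero, and we find the true limit when the L\'evy density has an exponential-type tail. The statistic is then of order $n^{-1+o(1)}$ and is governed by the largest observations. For a gamma law with shape $p$ its exact order is $(\log n)^{2p+2}/n$. Resampling procedures provide critical values on both scales.
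\end{abstract}

\section{Introduction}

A characterisation of a family of distributions can be turned into a goodness-of-fit test by measuring how far the sample is from satisfying it. Stein's method supplies many such characterisations. Ebner and Swan \cite{ES} used identities of the form
\begin{equation}\label{eq:ES}
\E[a(X)f(X)]=\E[c(X)d(Y)f(X+Y)],\qquad Y\sim\nu\text{ independent of }X,
\end{equation}
to define the independent additive weighted bias distributions (IAWD) and to construct weighted $L^2$-type tests for them. Their main result \cite[Theorem 1]{ES} is the limit null distribution with estimated parameters. It requires a finite-dimensional model, two bounded derivatives in the parameter, and an asymptotically linear estimator. Related results for compound laws \cite{GJM}, for other Stein-type tests \cite{EH} and for kernel Stein discrepancies \cite{KGBF,BRB} also concern Euclidean parameters.

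The identity \eqref{eq:ES} has content even if nothing is known about $\nu$. With $a(x)=x$ and $cd$ constant, it characterises infinite divisibility \cite{Steutel,AGK}. The objective of this paper is to determine the null distribution of the statistic of \cite{ES} when the whole bias law is estimated.

Theorem \ref{thm:1} treats an arbitrary class of bias laws, with no smoothness assumption. For infinite divisibility and Gaussian-type weights, the resulting limit is zero at every law that is not purely atomic (Proposition \ref{prop:deg}). Our principal result, Theorem \ref{thm:2}, gives the exact rate and a non-degenerate limit when the L\'evy density has an exponential-type tail. This covers the gamma, compound Poisson exponential and compound Poisson gamma laws of \cite{ES}, as well as inverse Gaussian laws.

Limits given by a distance to a tangent cone go back to Chernoff \cite{Chernoff}. See \cite{Pollard} for minimum distance tests, and \cite{CNS,FS} for shape restrictions in infinite dimensions. Theorem \ref{thm:1} belongs to this tradition, and our first bootstrap is the one of Fang and Seo \cite{FS}. That theory does not identify a limit when the tangent cone is the whole space. The closest analogue of Theorem \ref{thm:2} that we know concerns the distance between an empirical distribution function and its concave majorant \cite{KW,KL}, where the rate and the mechanism are different. Nonparametric estimation of L\'evy measures is treated in \cite{BG} and, by minimum distance, in \cite{NR}. We know of no earlier rate or limit of the kind given in Theorem \ref{thm:2}.

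The paper is organised as follows. Section \ref{sec:class} defines the null hypotheses and Section \ref{sec:disc} the discrepancy measure. Section \ref{sec:gof} contains the limit theorems and the resampling procedures. All proofs are in the appendix.

\section{Classes of distributions with unknown bias law}\label{sec:class}

Throughout, $X\ge0$. The functions $a$ and $c$ are known, and an unknown constant factor in $c$ is absorbed into $d$. This covers all the tests studied in \cite{ES}. The pair $(d,\nu)$ enters \eqref{eq:ES} only through the \emph{bias measure} $\rho(\dd y)=d(y)\nu(\dd y)$. For a finite signed measure $\mu$ we write $\|\mu\|_1$ for its total variation and $\widehat\mu(t)=\int e^{ity}\mu(\dd y)$. We put $e_x(t)=e^{itx}$ and
\[
\psi=\E[a(X)e_X],\qquad \varphi=\E[c(X)e_X].
\]

\begin{definition}
Let $\CC$ be a set of finite signed measures on $\R$. We write $X\in\mathrm{IAWD}(a,c,\CC)$ if $a(X)$ and $c(X)$ are integrable and, for some $\rho\in\CC$ and all bounded measurable $f$,
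\begin{equation}\label{eq:stein}
\E[a(X)f(X)]=\E\Big[c(X)\int f(X+y)\rho(\dd y)\Big].
\end{equation}
Equivalently, $\psi=\varphi\widehat\rho$.
\end{definition}

\begin{example}[Additive size bias]\label{ex:ID}
Let $a(x)=x$ and $c=1$, and let $\CC=\mathcal M_+$ be the set of finite positive measures on $[0,\infty)$. Then $\varphi$ is the characteristic function of $X$, and \eqref{eq:stein} reads $\varphi'=i\varphi\widehat\rho$. Hence
\begin{equation}\label{eq:LK}
\varphi=e^{\Psi},\qquad \Psi(t)=\int\frac{e^{ity}-1}{y}\,\rho(\dd y),\qquad m:=\E X=\|\rho\|_1,
\end{equation}
and $|\varphi(t)|\ge e^{-m|t|}$. The class consists of all infinitely divisible laws on $[0,\infty)$ with finite mean. Convex subsets of $\mathcal M_+$ describe other familiar classes. Measures carried by $\N=\{1,2,\dots\}$ give the compound Poisson count laws. Measures with a nonincreasing density on $(0,\infty)$ give the self-decomposable laws, and those with a completely monotone density give the generalised gamma convolutions.
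\end{example}

\section{A minimum discrepancy measure}\label{sec:disc}

Let $\omega$ be an even weight, positive almost everywhere, and normalised by $\int\omega=1$. Let $\HH$ be the real Hilbert space of functions with $f(-t)=\overline{f(t)}$ and $\|f\|^2=\int|f|^2\omega<\infty$. Its scalar product is $\langle f,g\rangle=\int f\bar g\,\omega$.

The discrepancy of \cite{ES} between $X$ and the target with bias measure $\mu$ is $\|\psi-\varphi\widehat\mu\|^2$. We fix $M>0$ and minimise:
\[
\Delta=\inf_{\mu\in\CC_M}\|\psi-\varphi\widehat\mu\|^2,\qquad \CC_M=\{\mu\in\CC:\|\mu\|_1\le M\}\neq\emptyset .
\]

\begin{lemma}\label{lem:char}
If $\CC_M$ is vaguely closed, as in Example \ref{ex:ID}, then $\Delta=0$ if and only if $X\in\mathrm{IAWD}(a,c,\CC_M)$.
\end{lemma}

\section{Goodness-of-fit tests for IAWD classes}\label{sec:gof}

\subsection{The test statistics}

Let $X_1,X_2,\dots$ be iid copies of $X$, and let $\psi_n,\varphi_n$ be the empirical versions of $\psi,\varphi$. We test $H_0:X\in\mathrm{IAWD}(a,c,\CC)$. Put
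\[
D_n(\mu)=\frac1{\sqrt n}\sum_{j=1}^n\big(a(X_j)-c(X_j)\widehat\mu\big)e_{X_j},\qquad T_n=\inf_{\mu\in\CC_M}\|D_n(\mu)\|^2 .
\]
The statistic of \cite{ES} is $\|D_n(\rho_n)\|^2$ for an estimator $\rho_n$ of $\rho$. Thus $T_n$ is that statistic at the minimum distance estimator, which is proposed in \cite[Section 4.1]{ES} and left for further research. For convex $\CC$ the minimisation is a convex quadratic problem. The law of large numbers in $\HH$ gives
\begin{equation}\label{eq:cons}
\big|\sqrt{T_n/n}-\sqrt\Delta\big|\le\|\psi_n-\psi\|+M\|\varphi_n-\varphi\|\longrightarrow0\quad\text{a.s.}
\end{equation}

\subsection{Limit null distribution}

We assume that
\begin{enumerate}
\item[(A)] \eqref{eq:stein} holds with $\rho\in\CC$ and $\|\rho\|_1<M$, $\E a(X)^2<\infty$, and $0<\E c(X)^2<\infty$.
\end{enumerate}
By the central limit theorem in $\HH$, $W_n=D_n(\rho)$ converges in law to a centred Gaussian element $W$ with covariance kernel
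\[
\E\big[(a(X)-c(X)\widehat\rho(s))(a(X)-c(X)\widehat\rho(-t))e^{i(s-t)X}\big].
\]
Let $K=\{\varphi(\widehat\mu-\widehat\rho):\mu\in\CC_M\}$.

\begin{theorem}[limit null distribution, bias law unknown]\label{thm:1}
Assume (A).
\begin{enumerate}
\item[(i)] If $\|\rho_n\|_1=O_\PP(1)$ and $\|\varphi(\widehat\rho_n-\widehat\rho)\|=o_\PP(1)$, then in $\HH$
\[
D_n(\rho_n)=W_n-\sqrt n\,\varphi(\widehat\rho_n-\widehat\rho)+o_\PP(1).
\]
\item[(ii)] For every class $\CC$ we have $\sqrt{T_n}=\dist(W_n,\sqrt nK)+o_\PP(1)$. If $\dist(z,\sqrt nK)\to g(z)$ for all $z\in\HH$, then $T_n\cd g(W)^2$.
\item[(iii)] If $\CC$ is convex, then
\[
T_n\cd T_\infty=\dist(W,\mathcal T)^2,
\]
where $\mathcal T$ is the closed cone generated by $\{\varphi(\widehat\mu-\widehat\rho):\mu\in\CC\}$.
\end{enumerate}
\end{theorem}

\begin{example}[Parametric families]
Let $\CC=\{\rho_\vartheta:\vartheta\in\Theta\}$ with $\Theta\subset\R^s$ open, and let $\rho=\rho_{\vartheta_0}$. Suppose that $\|\rho_\vartheta\|_1\le M$ near $\vartheta_0$, and that $\vartheta\mapsto\varphi\widehat\rho_\vartheta\in\HH$ has a derivative $J$ at the single point $\vartheta_0$.
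\begin{enumerate}
\item If $(W_n,\sqrt n(\vartheta_n-\vartheta_0))\cd(W,N)$, then (i) gives $\|D_n(\rho_{\vartheta_n})\|^2\cd\|W-JN\|^2$. For an asymptotically linear estimator this is the conclusion of \cite[Theorem 1]{ES}. No second derivative is needed, and $N$ need not be Gaussian.
\item Suppose that $J$ is injective and that $\varphi\widehat\rho_\vartheta\to\varphi\widehat\rho$ implies $\vartheta\to\vartheta_0$. Bounded sequences of points of $\sqrt nK$ then have $\vartheta-\vartheta_0=O(n^{-1/2})$. So (ii) gives $T_n\cd\dist(W,J\R^s)^2$.
\end{enumerate}
\end{example}

For the test of infinite divisibility we use Gaussian-type weights:
\begin{enumerate}
\item[(W)] $\omega$ is continuous and strictly positive, and $t^{-2}\log\omega(t)\to-\gamma\in(-\infty,0)$ as $|t|\to\infty$.
\end{enumerate}

\begin{proposition}\label{prop:deg}
Let $a(x)=x$, $c=1$ and $\CC=\mathcal M_+$. Assume (A) and (W), and let $S$ be the support of $\rho$.
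\begin{enumerate}
\item[(i)] If $S$ has a finite accumulation point, then $\mathcal T=\HH$ and $T_\infty=0$. This holds whenever the law of $X$ is not purely atomic.
\item[(ii)] If $S\subset\N$, then $T_\infty=0$ a.s. when $S+S\subset S$, and $\PP(T_\infty>0)\ge1/2$ otherwise.
\end{enumerate}
\end{proposition}

Thus the limit is non-degenerate at Poisson laws. It vanishes at negative binomial, Dickman, gamma and compound Poisson gamma laws.

\subsection{Limit null distribution at second order}

In this subsection $a(x)=x$, $c=1$, $\CC=\mathcal M_+$, and $X$ satisfies \eqref{eq:LK} with $m<M$. We assume that
\begin{enumerate}
\item[(T)] on some half-line, $\rho$ has a positive density $k$ such that $k(y+u)/k(y)\to e^{-\beta u}$ as $y\to\infty$, for all $u\in\R$ and some $\beta>0$.
\end{enumerate}
Nothing is assumed about $\rho$ on bounded sets.

Let $\bar F(x)=\PP(X>x)$. Near a large point $x$, the size-biased empirical measure fluctuates by about $x(\bar F(x)/n)^{1/2}$. A change of $\rho$ can absorb this fluctuation, and keep $\rho$ positive, only while it is smaller than $k(x)$. This suggests choosing $x_n\to\infty$ such that
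\begin{equation}\label{eq:xn}
nk(x_n)^2\sim x_n^2\bar F(x_n),\qquad\text{and setting}\qquad b_n=nk(x_n),\quad\lambda(x)=\frac{x\bar F(x)}{k(x)} .
\end{equation}

\begin{lemma}\label{lem:tail}
Under (T), $\bar F(x+u)/\bar F(x)\to e^{-\beta u}$ and $\liminf_{x\to\infty}\lambda(x)\ge\beta^{-1}\E e^{\beta X}$. A sequence satisfying \eqref{eq:xn} exists, and
\[
x_n\sim\beta^{-1}\log n,\qquad b_n\sim x_n\lambda(x_n),\qquad b_n=n^{o(1)},\qquad b_{\lfloor n/B\rfloor}\sim b_n\quad\text{for fixed }B.
\]
\end{lemma}

Let $\varpi(\dd u)=\beta e^{-\beta u}\dd u$ on $\R$. Let $Z_\infty$ be Gaussian white noise with control measure $\varpi$. For $0<\lambda<\infty$ let $Z_\lambda=\lambda^{-1}(\Pi-\lambda^2\varpi)$, where $\Pi$ is a Poisson process with intensity $\lambda^2\varpi$. Define
\[
K_\infty=\{\varphi\widehat\sigma:\ \sigma\text{ is a finite signed measure on }\R,\ \sigma(\dd u)\ge-e^{-\beta u}\dd u\}
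\]
and, with $A$ running through the integers,
\begin{equation}\label{eq:V}
V_\lambda=\lim_{A\to\infty}\dist\Big(\int_{(-A,\infty)}e_u\,Z_\lambda(\dd u),\ K_\infty\Big).
\end{equation}

\begin{theorem}[limit null distribution, second order]\label{thm:2}
Assume (W) and (T). Consider any sequence of sample sizes along which $\lambda(x_n)\to\lambda\in(0,\infty]$. Then the limit \eqref{eq:V} exists almost surely, and
\[
\frac{n\,T_n}{b_n^2}\cd V_\lambda^2 .
\]
Moreover $0<V_\lambda<\infty$ a.s., and the law of $V_\lambda$ has unbounded support. The distribution function of $V_\infty$ is continuous.
\end{theorem}

By Lemma \ref{lem:tail}, every sequence has a subsequence of this kind. Hence $T_n$ is always of exact order $b_n^2/n$ in probability. If $\E e^{\beta X}=\infty$, the whole sequence converges, with $\lambda=\infty$.

\begin{example}\label{ex:rates}
In each case below, $\lambda(x)$ is read off from the density of $X$.
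\begin{enumerate}
\item For $X\sim\Gamma(p,\beta)$ we have $k(y)=pe^{-\beta y}$ and $\lambda(x)\sim(\beta x)^p/(\beta\Gamma(p+1))$. Hence
\[
\beta^4\,\Gamma(p+1)^2\,\frac{n\,T_n}{(\log n)^{2p+2}}\cd V_\infty^2 .
\]
\item For a compound Poisson law with intensity $\ell$ and $\Gamma(p,\beta)$ jumps, $k(y)\propto y^pe^{-\beta y}$ and $\E e^{\beta X}=\infty$. The limit is again $V_\infty^2$. For exponential jumps, $\log b_n\sim2\sqrt{\ell\log n}$.
\item For the inverse Gaussian law with $k(y)=\delta(2\pi y)^{-1/2}e^{-\beta y}$, we have $\lambda(x)\to\lambda=\beta^{-1}e^{\delta\sqrt{2\beta}}$. The noise is now Poissonian, and $nT_n/(\log n)^2\cd(\lambda/\beta)^2V_\lambda^2$.
\end{enumerate}
\end{example}

\begin{remark}
The limits in Theorem \ref{thm:1}(iii) and Theorem \ref{thm:2} do not depend on $M>\|\rho\|_1$, and $T_n$ is monotone in $M$. In the size bias case they therefore remain valid with $M$ replaced by twice the sample mean.
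\end{remark}

\subsection{Bootstrap procedures}

Fix a level $\alpha\in(0,1)$. The first procedure follows \cite{FS} and applies to every convex class.
\begin{enumerate}
\item[(1)] Choose $\rho_n\in\CC_M$ with $\|D_n(\rho_n)\|^2\le T_n+1$. Choose $r_n\to\infty$ with $r_n=o(\sqrt n)$, and a small $\varepsilon_0>0$.
\item[(2)] With independent standard normal multipliers $N_j$, compute
\[
W_n^*=\frac1{\sqrt n}\sum_{j=1}^nN_j\big(a(X_j)-c(X_j)\widehat\rho_n\big)e_{X_j},\qquad T_n^*=\inf_{\mu\in\CC_M}\|W_n^*-r_n\varphi_n(\widehat\mu-\widehat\rho_n)\|^2 .
\]
\item[(3)] Reject if $T_n>\max(c_n^*,\varepsilon_0)$, where $c_n^*$ is the conditional $(1-\alpha)$ quantile of $T_n^*$.
\end{enumerate}
The second procedure is subsampling \cite{PR} on the scale of Theorem \ref{thm:2}. It needs no estimate of $b_n$, $\beta$ or $k$.
\begin{enumerate}
\item[(1$'$)] Compute the statistics $T^{(1)},\dots,T^{(B)}$ on $B\ge2$ disjoint blocks of size $n'=\lfloor n/B\rfloor$.
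\item[(2$'$)] Reject if $p_n=B^{-1}\#\{i:n'T^{(i)}\ge nT_n\}\le\alpha$.
\end{enumerate}

\begin{theorem}\label{thm:3}
\begin{enumerate}
\item[(i)] Let $\CC$ be convex and assume (A). Let $c_\alpha$ be the $(1-\alpha)$ quantile of $T_\infty$. The rejection probability of (1)--(3) tends to $\PP(T_\infty>\max(c_\alpha,\varepsilon_0))$. This limit is at most $\alpha$, and equals $\alpha$ if $c_\alpha\ge\varepsilon_0$.
\item[(ii)] In the setting of Theorem \ref{thm:2}, suppose that $\lambda(x_n)\to\infty$. For fixed $B$,
\[
\limsup_{n\to\infty}|\PP(p_n\le\alpha)-\alpha|\le\sqrt{\frac{\log B}{2B}}+\frac2B .
\]
If $B\to\infty$ with $n'\to\infty$ and $b_{n'}\sim b_n$, then $\PP(p_n\le\alpha)\to\alpha$.
\item[(iii)] Both tests, the second with fixed $B$, are consistent against every law with $\Delta>0$ and $\E a(X)^2+\E c(X)^2<\infty$.
\end{enumerate}
\end{theorem}

For gamma laws, $b_{n'}\sim b_n$ holds whenever $\log B=o(\log n)$.

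\begin{remark}
As in \cite{ES}, all statements are for a fixed null law. The second procedure is justified only under the hypotheses of (ii), and should not be used at Poisson laws, for example. Condition (T) excludes the Dickman and negative binomial laws, for which we prove only that $T_n\to0$ in probability.
\end{remark}

\appendix
\section{Proofs and additional results}

The letter $C$ denotes constants that may change from line to line. We use two standard facts.
\begin{enumerate}
\item[(F1)] If $z_n\cd z$ in $\HH$ and the $1$-Lipschitz functions $g_n$ converge pointwise to $g$, then $g_n(z_n)\cd g(z)$. Indeed, the convergence is uniform on compact sets.
\item[(F2)] Centred Gaussian measures on $\HH$ are log-concave \cite{Borell} and charge every ball around $0$. In particular, for a centred Gaussian $z$ and a convex set $K'$, the function $s\mapsto\PP(\dist(z,K')\le s)$ is log-concave.
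\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:char}]
A minimising sequence has a subsequence $\mu_j$ converging vaguely to some $\mu\in\CC_M$. By the Riemann--Lebesgue lemma, $\int g\widehat\mu_j\to\int g\widehat\mu$ for every integrable $g$. So $\varphi\widehat\mu_j\to\varphi\widehat\mu$ weakly in $\HH$, and the infimum is attained at $\mu$. It is zero exactly when the continuous functions $\psi$ and $\varphi\widehat\mu$ coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Since $X\ge0$, $\varphi$ is the boundary function of a nonzero bounded analytic function on the upper half-plane. Hence $\varphi\ne0$ almost everywhere. With $G_n=\sqrt n(\varphi_n-\varphi)$ we have
\begin{equation}\label{eq:dec}
D_n(\mu)=W_n-\sqrt n\,\varphi(\widehat\mu-\widehat\rho)-G_n(\widehat\mu-\widehat\rho).
\end{equation}
We claim that for $L<\infty$ and $\delta_n\to0$,
\begin{equation}\label{eq:equi}
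\sup\{\|G_nh\|:\ |h|\le L,\ \|\varphi h\|\le\delta_n\}=o_\PP(1).
\end{equation}
For $\tau,R>0$ the supremum is at most
\[
L\|G_n1_{\{|\varphi|\le\tau\}}\|+L\|G_n1_{\{|G_n|>R\}}\|+R\delta_n/\tau .
\]
We have $\E|G_n(t)|^2\le\E c(X)^2$. For each $t$ the sequence $|G_n(t)|^2$ is uniformly integrable, because it converges in law together with its mean. By dominated convergence, the first two terms tend to $0$ in mean square as $\tau\to0$ and $R\to\infty$, uniformly in $n$. This proves \eqref{eq:equi}, and (i) follows from \eqref{eq:dec}.

For (ii), note that both $\|D_n(\mu)\|$ and $\|W_n-\sqrt n\varphi(\widehat\mu-\widehat\rho)\|$ equal $\|W_n\|$ at $\mu=\rho$. Both exceed this value when
\[
\sqrt n\|\varphi(\widehat\mu-\widehat\rho)\|>2\|W_n\|+2M\|G_n\|.
\]
With probability tending to one, both infima may thus be restricted to $\|\varphi(\widehat\mu-\widehat\rho)\|\le n^{-1/4}$. Now apply \eqref{eq:equi} and (F1).

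If $\CC$ is convex, the sets $\sqrt nK$ increase. Since $\|\rho\|_1<M$, their union is dense in $\mathcal T$. This gives (iii).
\end{proof}

In the next proofs $a(x)=x$ and $c=1$. For $v\in\HH$ we put
\[
q_v(x)=\langle e_x,v\rangle,\qquad f_v(y)=\langle\varphi e_y,v\rangle=\E q_v(X+y)=\int e^{ity}\phi_v(t)\,\dd t,\qquad\phi_v=\varphi\bar v\omega .
\]
Then $\langle\varphi\widehat\sigma,v\rangle=\int f_v\,\dd\sigma$. The function $w=|\varphi|^2\omega$ is continuous and positive, and $t^{-2}\log w(t)\to-\gamma$. The map $v\mapsto\phi_v$ is an isometry from $\HH$ onto the Hermitian functions in $L^2(\dd t/w)$. In particular every $f_v$ is entire. Also, for small $\delta>0$, the function $e^{-\delta y^2}$ is of the form $f_v$, and of the form $q_{v'}$.

\begin{proof}[Proof of Proposition \ref{prop:deg}]
Let $\mathcal T^*=\{v:\langle z,v\rangle\ge0\text{ for all }z\in\mathcal T\}$, so that
\[
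\dist(z,\mathcal T)=\sup\{-\langle z,v\rangle:v\in\mathcal T^*,\ \|v\|\le1\}.
\]
Testing with $\mu=\rho+\delta_y$ and $\mu=0$ shows that $v\in\mathcal T^*$ if and only if $f_v\ge0$ on $[0,\infty)$ and $f_v=0$ on $S$.

In case (i), analyticity forces $f_v=0$, so $\mathcal T^*=\{0\}$. If $S$ has no finite accumulation point, then $X$ is a constant plus a compound Poisson variable with discrete jumps. Its law is then purely atomic.

In case (ii), let $S_0$ be the semigroup generated by $S\cup\{0\}$. It is the set of atoms of $X$. Expanding $e^{-\Psi}$ gives $1/\varphi=\sum_yr(y)e_y$, where $r$ is carried by $S_0$, $r(0)>0$ and $\sum y|r(y)|<\infty$. Differentiating $e_x/\varphi$ yields $(x-\widehat\rho)e_x=\sum_yy\,r(y-x)\varphi e_y$. Hence $\langle W,v\rangle$ is a centred normal variable with variance
\[
\E\Big(\sum_yy\,r(y-X)f_v(y)\Big)^2 .
\]
If $S+S\subset S$, only $y\in S\cup\{0\}$ contributes. The variance then vanishes for every $v\in\mathcal T^*$, and $T_\infty=0$ by separability.

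Otherwise choose $s\in(S+S)\setminus S$ and put $f(y)=e^{-\delta y^2}\sin^2(\pi y)/(y-s)^2$. Its Fourier transform is a Gaussian convolved with a bounded function of compact support. So for small $\delta$ we have $f=f_v$ with $v\in\mathcal T^*$. The variance is $s^2f(s)^2\,\E r(s-X)^2>0$, and $T_\infty>0$ whenever $\langle W,v\rangle<0$.
\end{proof}

We recall some facts on regular variation \cite[Theorems 1.2.1, 1.5.6 and 1.5.12]{BGT}. Suppose that $g$ is positive and measurable, and $g(x+u)/g(x)\to e^{-\beta u}$ for all $u$, with $\beta>0$. Then the convergence is locally uniform, $\log g(x)\sim-\beta x$, and $1/g$ has an asymptotic inverse. For every $\eta>0$, Potter's bound
\[
g(y)/g(x)\le2e^{-\beta(y-x)+\eta|y-x|}
\]
holds for all large $x$ and $y$. Tails of infinitely divisible laws in this class are studied in \cite{AS}. We give a direct proof of what we need from the Stein identity.

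\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\bar\rho(y)=\rho((y,\infty))$ for $y\in\R$. By Potter's bound, $\bar\rho(y)\sim k(y)/\beta$. Taking $f=1_{(x,\infty)}$ in \eqref{eq:stein} gives
\[
H(x):=\E[X1_{\{X>x\}}]=\E\bar\rho(x-X).
\]
For each $A>0$ the ratio $\bar\rho(y-A)/\bar\rho(y)$ is bounded on $\R$. Therefore $H(x-A)\le C_AH(x)$, and
\[
\bar F(x-A)\le H(x-A)/(x-A)=o(H(x)).
\]
Given $u\ge0$ and $\eta>0$, choose $A$ such that $|\bar\rho(y+u)-e^{-\beta u}\bar\rho(y)|\le\eta\bar\rho(y)+m1_{\{y<A\}}$ for all $y$. Then
\[
|H(x+u)-e^{-\beta u}H(x)|\le\eta H(x)+m\bar F(x-A),
\]
so $H(x+u)/H(x)\to e^{-\beta u}$. The inequalities
\[
\frac{H(x)-H(x+A)}{x+A}\le\bar F(x)\le\frac{H(x)}x
\]
show that $x\bar F(x)\sim H(x)$. This proves the first claim. The second follows from Fatou's lemma applied to $\E\bar\rho(x-X)/k(x)$.

The function $g(x)=k(x)^2/(x^2\bar F(x))$ also satisfies $g(x+u)/g(x)\to e^{-\beta u}$. So $x_n$ exists, $x_n\sim\beta^{-1}\log n$, and $x_n-x_{\lfloor n/B\rfloor}\to\beta^{-1}\log B$. The claims about $b_n$ follow from (T) and \eqref{eq:xn}.
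\end{proof}

From now on we fix
\[
\theta=3\beta/4,\qquad\eta=\beta/12,
\]
and a point $y_1>0$ beyond which Potter's bound holds for $k$ with this $\eta$. Note that $\int e^{\theta y}\rho(\dd y)<\infty$. Hence $\Psi$ extends analytically to the half-plane $\mathbb H=\{\operatorname{Im}z\ge-\theta\}$, and $|\Psi(z)|\le C|z|$ there.

Let $\|s\|_\theta$ be the norm of $y\mapsto e^{\theta y}s(y)$ in the Sobolev space $H^1(\R)$. Then
\[
\sup_ye^{\theta y}|s(y)|\le\|s\|_\theta,\qquad\|s*\delta_u\|_\theta=e^{\theta u}\|s\|_\theta .
\]
The next lemma provides approximate inverses for convolution with the law of $X$. They are one-sided, and they decay faster than $e^{-\beta y/2}$, which is the rate of the noise.

\begin{lemma}\label{lem:inv}
Under (W) and (T) there are real functions $g_j$, $j\ge0$, vanishing on $(-\infty,y_1]$, such that
\[
\|g_j\|_\theta\le Ce^{\eta j},\qquad\|1-\varphi\widehat g_j\|\le Ce^{-\beta j}.
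\]
\end{lemma}

\begin{proof}
For an integer $L\ge2\theta$ let $h(z)=L/(L-iz)$. On $\mathbb H$ we have $|h|\le2$, $|zh|\le3L$ and $|\log h|\le2|z|/L$. Put
\[
\Phi(z)=\Psi(z)+izy_1+(L+2)\log h(z),\qquad Q=h^{L+2}E_L(-\Phi),\qquad E_L(\zeta)=\sum_{l=0}^L\frac{\zeta^l}{l!}.
\]
Then $|\Phi(z)|\le C_1|z|$ on $\mathbb H$, with $C_1$ independent of $L$. Consequently
\[
|Q|\le|h|^2\,2^Le^{|h\Phi|}\le|h|^2\,2^Le^{3C_1L}.
\]
By the Paley--Wiener theorem, $Q$ is the Fourier transform of a real function carried by $[0,\infty)$. Let $g$ be its translate by $y_1$. Plancherel's identity on the line $\operatorname{Im}z=-\theta$ gives $\|g\|_\theta\le e^{C_2L}$, with $C_2>0$ independent of $L$.

On the real line $\varphi\widehat g=e^\Phi E_L(-\Phi)$. There $\operatorname{Re}\Phi\le0$, because $e^\Phi$ is a characteristic function. The derivative of $e^\zeta E_L(-\zeta)$ is $e^\zeta(-\zeta)^L/L!$. Therefore, for every $r>0$,
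\[
|1-\varphi(t)\widehat g(t)|\le\frac{(C_1|t|)^{L+1}}{(L+1)!}\le e^{-rL}\exp(C_1e^r|t|).
\]
By (W), the last factor belongs to $\HH$. Take $r=C_2\beta/\eta$ and $L=\lceil2\theta\rceil+\lceil\eta j/C_2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Throughout, $n$ is large and runs through the given sequence.

\medskip\noindent\emph{Step 1: linearisation with error $1/n$.}
Let $U_n=W_n/\sqrt n$ and $\chi_n=(\varphi_n-\varphi)/\varphi$, and put
\[
R_n=\sqrt{T_n/n},\qquad S_n=\dist(U_n,K).
\]
For $\mu\in\CC_M$ let $h=\widehat\mu-\widehat\rho$. The residuals $U_n-\varphi_nh$ and $U_n-\varphi h$ differ by $\chi_n\varphi h$. Fix $\tau\in(0,1)$. Distinguishing the cases $|\chi_n|\le\tau$ and $|\chi_n|>\tau$, we get pointwise
\[
|\chi_n\varphi h|\le\tau|U_n-\varphi h|+|\chi_nU_n|+2M|\chi_n|^2/\tau .
\]
All moments of $X$ are finite. So $\E|U_n(t)|^4\le Cn^{-2}$ and $\E|\chi_n(t)|^4\le Cn^{-2}e^{4m|t|}$. By (W), the last two terms have norm $O_\PP(1/n)$, and they do not depend on $\mu$. Thus
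\[
|R_n-S_n|\le\tau S_n+O_\PP(1/n).
\]
Since $b_n\to\infty$ and $\tau$ is arbitrary, it suffices to prove that $S_n/k(x_n)\cd V_\lambda$.

\medskip\noindent\emph{Step 2: rescaling.}
Put $l_n=b_n/x_n$. Then $l_n\to\lambda$ and $l_n^2\sim n\bar F(x_n)$. Let $P_n$ be the law of $X-x_n$, and define
\[
Z_n=\frac1{l_n}\sum_{j=1}^n(\delta_{X_j-x_n}-P_n),\qquad\varpi_n=\frac n{l_n^2}P_n,\qquad\rho^{(n)}(\dd u)=\frac{\rho(x_n+\dd u)}{k(x_n)} .
\]
Multiplication by $e_{-x_n}$ is an isometry of $\HH$, and $\E U_n=0$. Hence $S_n/k(x_n)=\dist(\Xi_n,K_n)$, where
\[
\Xi_n=\int\xi_n\,\dd Z_n,\qquad\xi_n(u)=\frac{x_n+u-\widehat\rho}{x_n}\,e_u,
\]
and $K_n$ is the convex set
\[
K_n=\big\{\varphi\widehat\sigma:\ \sigma\text{ is carried by }[-x_n,\infty),\ \sigma\ge-\rho^{(n)},\ \sigma(\R)\le(M-m)/k(x_n)\big\}.
\]
We use the index $n=\infty$ for the limit objects, with noise $Z_\lambda$, $\varpi_\infty=\varpi$, $\xi_\infty(u)=e_u$ and $x_\infty=\infty$. For $n\le\infty$ write
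\[
d_n=\dist(\cdot,K_n),\qquad\Xi_n^A=\int_{(-A,\infty)}\xi_n\,\dd Z_n .
\]
For $n\le\infty$ and any function $F$ with values in a Hilbert space,
\begin{equation}\label{eq:iso}
\E\Big\|\int F\,\dd Z_n\Big\|^2\le\int\|F\|^2\,\dd\varpi_n .
\end{equation}
By Lemma \ref{lem:tail}, $\varpi_n((u,\infty))\to e^{-\beta u}$. By (T), the density of $\rho^{(n)}$ tends to $e^{-\beta u}$ locally uniformly. Potter's bound gives
\begin{gather}
\varpi_n((u,\infty))+\rho^{(n)}((u,\infty))\le Ce^{-\beta u+\eta|u|}\quad\text{for all }u\in\R,\label{eq:up}\\
\rho^{(n)}(\dd u)\ge\tfrac12e^{-\theta u}\dd u\quad\text{on }[y_1-x_n,0].\label{eq:low}
\end{gather}
In \eqref{eq:up}, the range where $x_n+u$ is below Potter's threshold is covered because $\bar F$ and $\bar\rho$ are bounded.

\medskip\noindent\emph{Step 3: the noise far to the left of $x_n$ is absorbed.}
For $n\le\infty$ define a seminorm on $\HH$ by
\[
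\|z\|_{(n)}=\inf_s\Big\{\|z-\varphi\widehat s\,\|+\sup_ue^{\theta u}|s(u)|\Big\},
\]
where $s$ runs over the real integrable functions vanishing outside $[y_1-x_n,0]$. Let $\kappa=\frac12\min\{1,(M-m)/m\}$. By \eqref{eq:low}, $\sup_ue^{\theta u}|s(u)|<\kappa$ implies $\varphi\widehat s\in K_n$, and this also holds for $n=\infty$. Hence
\begin{equation}\label{eq:ball}
d_n(z)\le\|z\|_{(n)}\qquad\text{whenever }\|z\|_{(n)}<\kappa .
\end{equation}
We claim that, uniformly in $n\le\infty$ and $j\ge0$,
\begin{equation}\label{eq:block}
\E\|\Xi_n^{j+1}-\Xi_n^j\|_{(n)}\le Ce^{-\beta j/8}.
\end{equation}
Let $I_j=(-j-1,-j]\cap[-x_n,0]$. For $u\in I_j$, the function $\xi_n(u)$ is the Fourier transform of a measure $\tau_u$ carried by $[u,\infty)$. This measure satisfies $\|\tau_u\|_1\le C$ and $\int e^{\theta y}|\tau_u|(\dd y)\le Ce^{-\theta j}$. Put
\[
s_j=\int_{I_j}(g_j*\tau_u)\,Z_n(\dd u).
\]
This function vanishes to the left of $y_1+\max(-j-1,-x_n)$. By \eqref{eq:iso}, \eqref{eq:up} and Lemma \ref{lem:inv},
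\[
\E\|s_j\|_\theta\le Ce^{\eta j}e^{-\theta j}e^{(\beta+\eta)j/2}=Ce^{-\beta j/8}
\]
and
\[
\E\|\Xi_n^{j+1}-\Xi_n^j-\varphi\widehat s_j\|=\E\Big\|\int_{I_j}(1-\varphi\widehat g_j)\xi_n\,\dd Z_n\Big\|\le Ce^{-\beta j}e^{(\beta+\eta)j/2}.
\]
Replacing $s_j$ by $s_j1_{(-\infty,0]}$ changes $\varphi\widehat s_j$ in norm by at most $\int_0^\infty|s_j|\le\|s_j\|_\theta/\theta$. This proves \eqref{eq:block}. Therefore
\[
\Sigma_{n,A}=\sum_{j\ge A}\|\Xi_n^{j+1}-\Xi_n^j\|_{(n)}\qquad\text{satisfies}\qquad\E\Sigma_{n,A}\le Ce^{-\beta A/8}.
\]

The norm of $\Xi_n^A$ grows with $A$, so we use convexity to turn this into a bound on $d_n$. Fix $z_0\in\HH$. By \eqref{eq:ball}, $0\le d_n\le\|z_0\|+1$ on the open $\|\cdot\|_{(n)}$-ball of radius $\kappa$ around $z_0$. Let $z,z'$ lie in the concentric open ball of radius $\kappa/2$, and let $r>\|z'-z\|_{(n)}$. The point $z''=z'+\kappa(z'-z)/(2r)$ lies in the larger ball. Moreover $z'$ is a convex combination of $z$ and $z''$, with weight at most $2r/\kappa$ on $z''$. Since $d_n$ is convex, it follows by symmetry that
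\[
|d_n(z)-d_n(z')|\le2\kappa^{-1}(\|z_0\|+1)\|z-z'\|_{(n)} .
\]
Take $z_0=\Xi_n^{A_0}$. The event $\{\Sigma_{n,A_0}<\kappa/2\}$ has probability at least $1-Ce^{-\beta A_0/8}$. On this event,
\[
|d_n(\Xi_n^{A'})-d_n(\Xi_n^A)|\le2\kappa^{-1}(\|\Xi_n^{A_0}\|+1)\,\Sigma_{n,A}\qquad\text{for all }A'\ge A\ge A_0 .
\]
For $n=\infty$ we have $\Sigma_{\infty,A}\to0$ a.s. Hence the limit \eqref{eq:V} exists and is finite a.s. For finite $n$ we have $\Xi_n^{A'}=\Xi_n$ once $A'>x_n$, and $\|\Xi_n^{A_0}\|$ is tight by \eqref{eq:iso}. Letting $A_0\to\infty$ last, we obtain for every $\delta>0$
\begin{equation}\label{eq:trunc}
\lim_{A\to\infty}\limsup_{n\to\infty}\PP\big(|d_n(\Xi_n)-d_n(\Xi_n^A)|>\delta\big)=0 .
\end{equation}

\medskip\noindent\emph{Step 4: $\Xi_n^A\cd\Xi_\infty^A$ for fixed $A$.}
All integrals in this step are over $(-A,\infty)$, where $\varpi_n\to\varpi$ weakly. We have $\|\xi_n(u)-e_u\|\le(|u|+m)/x_n$. By \eqref{eq:iso} and \eqref{eq:up}, we may therefore replace $\xi_n(u)$ by $e_u$.

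Let $q$ be bounded and continuous, and note that $l_n^2/n\to0$. If $l_n\to\infty$, then $\int q\,\dd Z_n$ is a sum of independent centred terms of size $O(1/l_n)$. Its variance tends to $\int q^2\dd\varpi$, so Lindeberg's theorem applies. If $l_n\to\lambda<\infty$, then
\[
\E e^{i\int q\,\dd Z_n}=\Big(1+\frac{l_n^2}n\int(e^{iq/l_n}-1)\,\dd\varpi_n\Big)^ne^{-il_n\int q\,\dd\varpi_n}\longrightarrow\E e^{i\int q\,\dd Z_\lambda}.
\]
Taking $q=q_v$ gives convergence of all finite-dimensional projections.

Let $\mathsf P_r$ be the projection on the orthogonal complement of the first $r$ vectors of an orthonormal basis. By \eqref{eq:iso},
\[
\limsup_n\E\Big\|\mathsf P_r\int e_u\,Z_n(\dd u)\Big\|^2\le\int\|\mathsf P_re_u\|^2\varpi(\dd u).
\]
The right side tends to $0$ as $r\to\infty$. This gives tightness.

\medskip\noindent\emph{Step 5: $d_n(z)\to d_\infty(z)$ for every $z\in\HH$.}
Let $\sigma$ be admissible for $K_\infty$, and let $r>1$. Then $(1-1/r)\sigma1_{[-r,r]}$ is admissible for $K_n$ when $n$ is large. Letting $r\to\infty$ gives $\limsup d_n(z)\le d_\infty(z)$.

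For the converse we may assume $d_\infty(z)>0$. Write $\Lambda(v)=\int f_v(u)e^{-\beta u}\dd u$. Projecting $z$ on the closure of $K_\infty$ gives a unit vector $v$ such that
\[
\int f_v\,\dd\sigma-\langle z,v\rangle\ge d_\infty(z)\qquad\text{for all admissible }\sigma .
\]
Positive point masses of any size are admissible, so $f_v\ge0$. Taking $\sigma=-e^{-\beta u}1_{[-r,r]}\dd u$ and letting $r\to\infty$, we get
\begin{equation}\label{eq:dual}
d_\infty(z)\le-\langle z,v\rangle-\Lambda(v).
\end{equation}
In particular $\Lambda(v)<\infty$.

We now regularise $v$, so that $f_v$ can be integrated against $\rho^{(n)}$ uniformly in $n$. First replace $\phi_v$ by $\phi^\delta=e^{-\delta t^2}\phi_v$. This convolves $f_v$ with a centred normal density and multiplies $\Lambda(v)$ by $e^{\delta\beta^2}$. Also $\phi^\delta\to\phi_v$ in $L^2(\dd t/w)$ as $\delta\to0$.

Next fix $\delta>0$ and write
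\[
\frac{\phi^\delta(t-s)}{\sqrt{w(t)}}=\Big(m_s\frac{\phi_v}{\sqrt w}\Big)(t-s),\qquad m_s(t)=e^{-\delta t^2}\sqrt{\frac{w(t)}{w(t+s)}} .
\]
Since $|\log w(t)+\gamma t^2|\le C+\delta t^2/2$, we have $m_s\le Ce^{Cs^2}$. Moreover $m_s\to m_0$ pointwise as $s\to0$. Thus $s\mapsto\phi^\delta(\cdot-s)\in L^2(\dd t/w)$ is continuous at $0$, and its norm is at most $Ce^{Cs^2}$. Its average over $s\sim N(0,\varepsilon^2)$ therefore converges to $\phi^\delta$ as $\varepsilon\to0$. This averaging multiplies the corresponding function $f$ by $e^{-\varepsilon^2u^2/2}$.

We obtain vectors $v'$ arbitrarily close to $v$, with $\Lambda(v')\le e^{\delta\beta^2}\Lambda(v)$ and $0\le f_{v'}(u)\le Ce^{-\varepsilon^2u^2/2}$. For such a vector, the definition of $K_n$ and \eqref{eq:up} give
\[
\|v'\|\,d_n(z)\ge-\langle z,v'\rangle-\int f_{v'}\,\dd\rho^{(n)}\longrightarrow-\langle z,v'\rangle-\Lambda(v').
\]
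Letting $\varepsilon\to0$ and then $\delta\to0$, and using \eqref{eq:dual}, we get $\liminf d_n(z)\ge d_\infty(z)$.

By Steps 4 and 5 and (F1), $d_n(\Xi_n^A)\cd d_\infty(\Xi_\infty^A)$ for each $A$. Together with \eqref{eq:trunc} and the approximation theorem \cite[Theorem 3.2]{Bil}, this yields $d_n(\Xi_n)\cd V_\lambda$. The convergence claim is proved.

\medskip\noindent\emph{Step 6: $V_\lambda$ is positive and unbounded.}
Suppose that $f_v\ge0$, $\Lambda(v)<\infty$ and $q_v\in L^2(\varpi)$. Then $\|v\|\,d_\infty(z)\ge-\langle z,v\rangle-\Lambda(v)$ for all $z$. Taking $z=\Xi_\infty^A$ and letting $A\to\infty$ gives
\begin{equation}\label{eq:lb}
\|v\|V_\lambda\ge-\int q_v\,\dd Z_\lambda-\Lambda(v)\quad\text{a.s.}
\end{equation}
Let $\mathsf G(u)=e^{-\delta u^2}$ with $\delta$ small.

\emph{The case $\lambda=\infty$.} Choose $v$ with $f_v=\mathsf G$. Then $q_v(u)=\int e^{itu}\phi_v(t)e^{-\Psi(t)}\dd t$, where $\phi_v$ is a Gaussian function. Moving the contour to $\operatorname{Im}t=-\theta$ shows that $|q_v(u)|\le C\min(1,e^{\theta u})$. Since $2\theta>\beta$, we have $q_v\in L^2(\varpi)$.

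Apply \eqref{eq:lb} to $e_jv$ for $j\in\N$. This gives
\[
\|v\|V_\infty\ge e^{-\beta j/2}\zeta_j-Ce^{-\beta j},\qquad\zeta_j=-e^{\beta j/2}\int q_v(u-j)Z_\infty(\dd u).
\]
The sequence $(\zeta_j)$ is a non-degenerate stationary Gaussian moving average, with kernel proportional to $q_v(u)e^{-\beta u/2}\in L^2(\dd u)$. It is therefore ergodic, and $\zeta_j>1$ infinitely often a.s. Hence $V_\infty>0$ a.s. The case $j=1$ shows that $V_\infty$ is unbounded.

\emph{The case $\lambda<\infty$.} Lemma \ref{lem:tail} gives $\E e^{\beta X}\le\beta\lambda$. The function $h(u)=\E\mathsf G(u+X)$ is positive and continuous, and it decreases on $[0,\infty)$. By Lemma \ref{lem:tail} and Potter's bound, $h(-x)/\bar F(x)\to\int\mathsf G\,\dd\varpi>0$ as $x\to\infty$. So there is a constant $C_0\ge1$ such that $h(u)\le C_0h(u-1)$ for all $u\in\R$.

For $j\in\N$ choose $v$ with $q_v=q_j:=C_0^j\,\mathsf G(\cdot-j)-\mathsf G$. Then $f_v=C_0^jh(\cdot-j)-h\ge0$. By Fubini's theorem,
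\[
\Lambda(v)=J_j\,\E e^{\beta X},\qquad J_j=\int q_j(u)e^{-\beta u}\dd u,
\]
and so $J_j\ge0$. Now \eqref{eq:lb} reads
\[
\|v\|V_\lambda\ge-\frac1\lambda\int q_j\,\dd\Pi+(\beta\lambda-\E e^{\beta X})J_j\ge-\frac1\lambda\int q_j\,\dd\Pi .
\]
The process $\Pi$ has a largest point $u^*$, and
\[
\int q_j\,\dd\Pi\le\big(C_0^je^{2\delta ju^*-\delta j^2}-1\big)\int\mathsf G\,\dd\Pi .
\]
The right side is negative for large $j$. Hence $V_\lambda>0$ a.s. Finally, fix $j$ with $q_j(0)<0$. The Poisson integral $\int q_j\,\dd\Pi$ is unbounded below, so $V_\lambda$ is unbounded.

\medskip\noindent\emph{Step 7: continuity for $\lambda=\infty$.}
By (F2), the distribution function of $d_\infty(\Xi_\infty^A)$ is log-concave. This property passes to the limit $V_\infty$.

Let $s>0$. By \eqref{eq:ball}, $V_\infty\le\|\Xi_\infty^A\|+\Sigma_{\infty,A}$ on the event $\{\Sigma_{\infty,A}<\kappa\}$. The two summands are independent. For large $A$, each is smaller than $\min(s/2,\kappa)$ with positive probability. Hence $\PP(V_\infty\le s)>0$.

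A positive log-concave function on $(0,\infty)$ is continuous. By Step 6 there is no atom at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(i) By \eqref{eq:dec}, $\|\varphi(\widehat\rho_n-\widehat\rho)\|=O_\PP(n^{-1/2})$. Therefore
\[
\big|\sqrt{T_n^*}-\dist(W_n^*,r_nK)\big|\le r_n\big(2M\|\varphi_n-\varphi\|+\|\varphi(\widehat\rho_n-\widehat\rho)\|\big)=o_\PP(1).
\]
Since $\widehat\rho_n$ is bounded and $\varphi\ne0$ almost everywhere, we also have $\|\widehat\rho_n-\widehat\rho\|=o_\PP(1)$. Replacing $\rho_n$ by $\rho$ changes $W_n^*$ by a term with conditional mean square
\[
\|\widehat\rho_n-\widehat\rho\|^2\,n^{-1}\sum_jc(X_j)^2=o_\PP(1).
\]
After this replacement, $W_n^*$ is conditionally Gaussian. By the law of large numbers, its covariance operator converges a.s. in trace norm to that of $W$. By (F1), the conditional law of $T_n^*$ converges weakly to the law of $T_\infty$, in probability.

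By (F2), $s\mapsto\PP(T_\infty\le s^2)$ is positive and log-concave on $(0,\infty)$. It is thus continuous there, and strictly increasing until it reaches $1$. It follows that $c_n^*\to c_\alpha$ in probability, and that $\max(c_\alpha,\varepsilon_0)$ is a continuity point of the law of $T_\infty$. Theorem \ref{thm:1}(iii) now gives the claim.

(ii) Let $F$ be the continuous distribution function of $V_\infty^2$. Since $b_{n'}\sim b_n$, the common distribution function of the iid variables $n'T^{(i)}/b_n^2$ converges uniformly to $F$. Their empirical distribution function is uniformly within $\delta$ of the common one with probability at least $1-2e^{-2B\delta^2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}. On this event,
\[
\big|p_n-\big(1-F(nT_n/b_n^2)\big)\big|\le\delta+o(1).
\]
By Theorem \ref{thm:2}, $F(nT_n/b_n^2)$ is asymptotically uniform on $[0,1]$. For fixed $B$ take $\delta^2=\log B/(2B)$. If $B\to\infty$, take $\delta$ fixed and arbitrarily small.

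(iii) By \eqref{eq:cons}, $T_n/n\to\Delta>0$. Since $T_n^*\le\|W_n^*\|^2$, Markov's inequality gives $c_n^*=O_\PP(1)$. Also $nT_n/n^2\to\Delta$, whereas $n'T^{(i)}/n^2\to\Delta/B^2$ in probability. Hence $p_n=0$ with probability tending to one.
\end{proof}

\end{document}
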